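# Securing the Value of Unknown Zero-Sum Games Without Payoff Feedback Using Random Expert Game Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Zhu study repeated zero-sum games whose matrix is an unknown linear combination of known expert games. Their learner estimates the weights from noisy payoffs. We ask whether the payoffs are needed at all. The expert games are drawn afresh in each of $K$ episodes of $T$ rounds, the opponent knows the true game, and the learner sees only the expert games and the actions. For smooth distributions, sublinear saddle-point regret is possible exactly when the mean value of the game is concave in the weights. A parameter-free algorithm, `BlindMat`, then has regret $O(\sqrt{KT}+TK^{1/3})$. For independent features uniform on a symmetric convex body, the minimax regret depends sharply on the shape of the game. It is $\Theta(KT)$ if the learner has more actions than the opponent, and $\Theta(\sqrt{KT}+TK^{1/3})$ if the game is square. If the learner has fewer actions and the body is a ball, it is $\Theta(T+\ln K)$, and noisy payoffs cannot improve the dependence on $K$. The square case contains the honeypot benchmark of Pan and Zhu.

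## 1. INTRODUCTION

A player who does not know the game she is playing may still have several models of it. Pan and Zhu [1] call these models *expert games* and assume that the true payoff matrix is a fixed, unknown linear combination of them. Their algorithm `OFULinMat` fits the weights to observed payoffs and has saddle-point regret $\tilde O(\sqrt{KT})$ under their regularity assumptions. They test it on a security game whose expert games are redrawn at random in every episode.

In that application, payoffs may be the hardest thing to observe. A defender can log which node was attacked without learning what the attack cost her. We therefore ask:

> *When can a player who sees the expert games and her opponent's moves, but never a payoff, still earn the value of the true games, and at what rate?*

This can be possible because an opponent cannot use his knowledge of the weights without revealing some of it. We give a necessary and sufficient condition, and we determine the minimax regret for uniform ensembles. Below, the learner has $n_1$ actions and the opponent has $n_2$.

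| Shape | No payoffs, all $K,T$ | Noisy payoffs, fixed $T$ |
|---|---|---|
| $n_1>n_2$ | $\Theta(KT)$ | $\tilde O(\sqrt K)$, from [1] |
| $n_1=n_2$ | $\Theta(\sqrt{KT}+TK^{1/3})$ | $\Theta(\ln K)$ |
| $n_1<n_2$, features in a ball | $\Theta(T+\ln K)$ | $\Theta(\ln K)$ |

Three features of these results deserve mention.

1. In square games, a learner without payoffs attains the $\sqrt{KT}$ rate of [1] once $K\ge T^3$. Almost surely, none of the games is symmetric and no game recurs in a later episode.
2. With fewer actions than her opponent, she attains logarithmic regret without payoffs.
3. The exponent $1/3$ comes from the two time scales. The opponent saves his information for rare episodes in which the value has a kink near the learner's current belief, and then profits for $T$ rounds. No other strategy does better by more than a constant factor, apart from the $\sqrt{KT}$ term.

Section 2 formulates the problem and Section 3 discusses related work. Section 4 contains the algorithm, the theorems and their proofs. Section 5 applies them to the benchmark of [1], and Section 6 concludes.

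## 2. PROBLEM FORMULATION

### 2.1 Random Expert Game Ensembles

Throughout, $n_1,n_2,S\ge2$, $d=n_1+n_2$ and $N=KT$. We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the unit ball of $\mathbb R^S$, and $e_l$ for standard basis vectors. For a matrix, $\|H\|_\infty=\max_{ij}|H_{ij}|$.

An ensemble consists of $S$ matrices $M_1,\dots,M_S$ of size $n_1\times n_2$. Its features are $z_{ij}=([M_1]_{ij},\dots,[M_S]_{ij})$, so that
$$M(\theta):=\sum_s\theta_sM_s=[\langle\theta,z_{ij}\rangle]_{ij}.$$
The ensembles of episodes $k=1,\dots,K$ are i.i.d. The true game of episode $k$ is $M^{(k)}(\theta^*)$, for a fixed unknown $\theta^*\in\mathcal B$. Define
$$u_k(\theta)=\operatorname{val}M^{(k)}(\theta),\qquad \bar u(\theta)=\mathbb E\,u_k(\theta).$$
Both functions are positively homogeneous on $\mathbb R^S$. We call $\bar u$ the *mean value*.

In the **uniform model**, the $z_{ij}$ are independent and uniform on a convex body $Q=-Q$ with $r_0\mathcal B\subseteq Q\subseteq\mathcal B$. Adding one vector to all features does not change the regret, and scaling the features scales the regret. So the centering and the outer radius are only normalizations.

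### 2.2 Learning Protocol

Each episode starts by revealing its ensemble. In each of its $T$ rounds the learner, who maximizes, draws a row $i_t\sim\mu_t$, and the opponent chooses a column $j_t$. The payoff is
$$r_t^{(k)}=\langle\theta^*,z^{(k)}_{i_tj_t}\rangle+\eta_t^{(k)},$$
with independent standard Gaussian noise. Both actions are then revealed.

The opponent may use $\theta^*$, the entire past, the current ensemble, $\mu_t$ and private randomness. He does not see $i_t$ before moving, and he does not see future ensembles. An algorithm is **blind** if it never uses the payoffs.

### 2.3 Performance Metric

We use the saddle-point regret of [1], with the expectation also taken over the ensembles:
$$S\mathcal R=\mathbb E\sum_{k=1}^K\sum_{t=1}^T\big(u_k(\theta^*)-r_t^{(k)}\big).$$
Let $R_{\rm blind}(K,T)$ be the infimum over blind algorithms of the supremum of $S\mathcal R$ over $\theta^*\in\mathcal B$ and opponents. Define $R_{\rm pay}\le R_{\rm blind}$ in the same way over all algorithms. Constants in $O,\Omega,\Theta$ may depend on the law of the ensemble, including its dimensions, but not on $K$ or $T$ unless $T$ is declared fixed.

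## 3. RELATED WORK

### 3.1 Playing Without Payoffs

Feldman, Kalai and Tennenholtz [2] showed that imitation nearly breaks even in a fixed symmetric zero-sum game without observing payoffs. Ablin and Cohen [3] extend this to symmetric Markov games. Like us, they play optimally in a fictitious game that is updated from the observed actions. Blum and Dutz [4] treat opponents with behavioral biases. Our opponent is unrestricted, and our games are changing and asymmetric, with unknown values.

### 3.2 Approachability and Incomplete Information

The function $\theta\mapsto\operatorname{val}M(\theta)$ is the non-revealing value of Aumann and Maschler [5]. Our concavity criterion is in the spirit of their theory and of Blackwell's theorem [6]; see [7] for approachability with random contexts. Blackwell's argument, with one step per episode, gives regret $O(T\sqrt K)$ in the concave case. Our contribution is the smaller, sharp rate.

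The update we use is a Blackwell update with a target point, related to that of Bernstein and Shimkin [8]. Logarithmic rates for curved target sets appear in Shimkin [9]. Our lower bounds use the martingale splitting of [5], and the gradual leak of information behind the $\sqrt{KT}$ term goes back to Zamir [10]. To our knowledge, the $TK^{1/3}$ upper and lower bounds and the dependence on the shape of the game are new.

### 3.3 Learning with Payoffs and Random Games

O'Donoghue, Lattimore and Osband [11] prove square-root regret against the value of a fixed unknown game. Maiti, Jamieson and Ratliff [12] use the opponent's actions to obtain instance-dependent polylogarithmic regret, and Zhang [13] does so for every fixed matrix under bandit feedback. These algorithms need payoffs, and the polylogarithmic bounds concern one fixed matrix.

Cosson and Massoulié [14] study the values of large random games. We need only the sign of the mean value and a stability estimate. That estimate uses the classical facts that saddle points define a monotone map [15] and that monotone maps have locally bounded variation [16]. We prove the quantitative form that we need.

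## 4. THEORETICAL ANALYSIS

The learner keeps a vector $x$ that records the direction in which her accumulated features have fallen short of a target. She plays as though $x$ were the true weight vector. The target is reset in each episode to the equilibrium feature of that episode's fictitious game. This cancels, to first order, the variation of the value between episodes.

### 4.1 The Blind Algorithm

Fix a Borel rule $F$ that assigns to each matrix $A$ a saddle point $F(A)=(\mu,\nu)\in[0,1]^d$.

> **Algorithm 1: `BlindMat`$(\lambda)$**, for $\lambda\in[0,1]$.
>
> Set $x=0$. For $k=1,2,\dots$:
>
> 1. Receive the ensemble. Put $x_k=x$ and $\omega_k=x_k/|x_k|$, with $\omega_k=e_1$ if $x_k=0$.
> 2. Compute $(\bar\mu,\bar\nu)=F(M^{(k)}(\omega_k))$ and the target $g_k=\sum_{ij}\bar\mu_i\bar\nu_jz^{(k)}_{ij}$.
> 3. For $t=1,\dots,T$, play an optimal row strategy $\mu_t$ of $M^{(k)}(x)$, observe $j_t$, and update
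> $$x\leftarrow x+g_k+\lambda\omega_k-\bar z_t,\qquad \bar z_t:=\sum_i\mu_{t,i}z^{(k)}_{ij_t}.$$

### 4.2 Main Results

Call a random matrix *$L$-smooth* if it has a density $p$ satisfying
$$\int|p(X+H)-p(X)|\,dX\le L\|H\|_\infty\quad\text{for all }H.$$

**Assumption 1.** All features satisfy $|z_{ij}|\le1$, and $M(\omega)$ is $L$-smooth for every unit vector $\omega$.

Put $\Gamma=1+12d^3L$. The entries may be dependent, and no gap or condition number is assumed.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) If $\bar u$ is not concave, then $R_{\rm blind}=\Theta(KT)$.*

*(b) If $\bar u$ is concave, then `BlindMat`$(0)$ satisfies*
$$S\mathcal R\le2\sqrt{KT}+7T(\Gamma K)^{1/3}.$$

*(c) If $\bar u+\lambda|\cdot|$ is concave for some $\lambda\in(0,1]$, then `BlindMat`$(\lambda)$ satisfies*
$$S\mathcal R\le\frac{22\,\Gamma T}{\lambda^2}+\frac5\lambda\ln(eK).$$

The next theorem shows that all three cases occur and that both upper bounds are sharp in $K$ and $T$.

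**Theorem 2.** *In the uniform model, for all $K,T\ge1$:*

*(a) if $n_1>n_2$, then $R_{\rm blind}=\Theta(KT)$;*

*(b) if $n_1=n_2$, then $R_{\rm blind}=\Theta(\sqrt{KT}+TK^{1/3})$;*

*(c) if $n_1<n_2$ and $Q=\mathcal B$, then $R_{\rm blind}=\Theta(T+\ln K)$.*

**Theorem 3.** *In cases (b) and (c) of Theorem 2, there are $c,C>0$ such that, for $KT\ge2$,*
$$c\ln(KT)\le R_{\rm pay}\le CT\ln(eK).$$

For fixed $T$, payoffs therefore reduce the regret from $\sqrt K$ to $\ln K$ in square games. In case (c) they improve it by at most a constant factor.

### 4.3 Regret Analysis

#### 4.3.1 Technical Lemmas

For $\xi=(a,b)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, write $A\oplus\xi=A+a\mathbf 1^\top-\mathbf 1b^\top$. If $q=(\mu,\nu)$ and $q'=(\mu',\nu')$ are saddle points of $A\oplus\xi$ and $A\oplus\xi'$, then
$$\langle q-q',\xi-\xi'\rangle\ge0.\tag{1}$$
To see this, add the inequalities $\mu^\top(A\oplus\xi)\nu'\ge\mu'^\top(A\oplus\xi)\nu$ and $\mu'^\top(A\oplus\xi')\nu\ge\mu^\top(A\oplus\xi')\nu'$.

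**Lemma 1.** *If $A$ is $L$-smooth, then $\mathbb E|F_m(A\oplus te_l)-F_m(A)|\le L|t|$ for all $l,m\le d$ and $t\in\mathbb R$.*

*Proof.* Convolve $F$ and the density $p$ with a narrow Gaussian. This preserves the range $[0,1]^d$, the monotonicity of $\xi\mapsto F(X\oplus\xi)$, and $L$-smoothness. As the width tends to zero, the convolutions converge almost everywhere and in $L^1$, respectively. We may therefore assume that $F$ and $p$ are $C^\infty$ and that $p$ vanishes at infinity.

Let $\partial_l$ be the derivative along $\oplus\, e_l$. Fatou's lemma gives $\int|\partial_lp|\le L$. Translates of $A$ are also $L$-smooth, so it suffices to show $\mathbb E|\partial_lF_m(A)|\le L$. By monotonicity $\partial_lF_l\ge0$, and integration by parts gives
$$\mathbb E\,\partial_lF_l=-\int(F_l-\tfrac12)\,\partial_lp\le L/2.\tag{2}$$

Now let $l\ne m$. On a plane $\Pi=\{X\oplus(se_l+s'e_m)\}$ with coordinates $(s,s')$, the pair $f=(F_l,F_m)$ is a monotone map $\mathbb R^2\to[0,1]^2$. Its Jacobian $J$ has positive semidefinite symmetric part. Writing the off-diagonal entries as $\sigma\pm\alpha$, we get
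$$|\sigma|\le\tfrac12\operatorname{tr}J,\qquad \det J=J_{11}J_{22}-\sigma^2+\alpha^2\ge\alpha^2.$$
Hence
$$|\partial_lF_m|\le\tfrac12\operatorname{tr}J+\sqrt{\det J}.\tag{3}$$

For $\eta>0$, the map $f+\eta\,\mathrm{id}$ is injective and has Jacobian determinant at least $\det J$. It sends $[-R,R]^2$ into a square of side $1+2\eta R$. Letting $\eta\to0$ and then $R\to\infty$ gives $\int_\Pi\det J\le1$.

At each point, $p$ is at most half its total variation along either coordinate line. Multiplying these two bounds and integrating gives $\int_\Pi p^2\le\frac14\int_\Pi|\partial_lp|\int_\Pi|\partial_mp|$. By Cauchy–Schwarz,
$$\int_\Pi p\sqrt{\det J}\le\Big(\int_\Pi p^2\Big)^{1/2}\le\frac14\int_\Pi\big(|\partial_lp|+|\partial_mp|\big).$$
Integrating over parallel planes gives $\mathbb E\sqrt{\det J}\le L/2$. Combine this with (2) and (3). ∎

The opponent influences $x$ after seeing the ensemble. We therefore need a Taylor bound with the supremum inside the expectation.

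**Lemma 2.** *If $A$ is $L$-smooth and $(\mu,\nu)=F(A)$, then for every $\delta>0$,*
$$\mathbb E\sup_{\|H\|_\infty\le\delta}\big|\operatorname{val}(A+H)-\operatorname{val}A-\mu^\top H\nu\big|\le12d^3L\delta^2.$$

*Proof.* Let $q'=(\mu',\nu')$ be a saddle point of $A+H$, and put $y=q'-F(A)$. The saddle inequalities give
$$\operatorname{val}A+\mu^\top H\nu'\le\operatorname{val}(A+H)\le\operatorname{val}A+\mu'^\top H\nu.$$
So the expression inside the supremum is at most $\delta\|y\|_1$.

Put $h=(H\nu',-H^\top\mu')$, whose coordinates are at most $\delta$ in absolute value. Against $q'$, each player's payoff vector in $A\oplus h$ differs from that in $A+H$ by a constant vector. Thus $q'$ is also a saddle point of $A\oplus h$. With $G(\xi)=F(A\oplus\xi)-F(A)$, inequality (1) gives
$$\langle y,\xi-h\rangle\le\langle G(\xi),\xi-h\rangle\quad\text{for all }\xi.$$
Choose $l$ maximizing $|y_l|$, and take $\xi=\pm2d\delta e_l$ with the sign of $y_l$. The left side is then at least $2\delta\|y\|_1-\delta\|y\|_1$, so
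$$\|y\|_1\le2d\,|G_l(\xi)|+\|G(\xi)\|_1.$$
Summing the right side over all $2d$ possible choices of $\xi$ gives a bound that does not depend on $H$. By Lemma 1, each summand has expectation at most $3d\cdot2dL\delta$. ∎

Let $\mathbb E_k$ denote expectation given everything before ensemble $k$ is drawn. Define
$$D_k=\sup_{|x-x_k|\le3T}\big[\langle x,g_k\rangle-u_k(x)\big].$$
Taking $x=x_k$ shows that $D_k\ge0$.

**Lemma 3.** *Under Assumption 1, $\bar u$ is differentiable away from $0$, and $\mathbb E_kg_k=\nabla\bar u(\omega_k)$. If $x_k\ne0$, then $\mathbb E_kD_k\le9\Gamma T^2/|x_k|$.*

*Proof.* Fix $x\neq0$, and let $g$ be the target computed from the direction $x/|x|$. Apply Lemma 2 with $A=M^{(k)}(x/|x|)$ and $H=M^{(k)}(h)/|x|$. By homogeneity,
$$\mathbb E\sup_{|h|\le\rho}\big|u_k(x+h)-\langle x+h,g\rangle\big|\le\Gamma\rho^2/|x|.$$
Letting $\rho\to0$ shows that $\nabla\bar u(x)=\mathbb Eg$. Taking $\rho=3T$ gives the last claim, since $x_k$ is independent of ensemble $k$. ∎

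**Lemma 4.** *The uniform model satisfies Assumption 1 with $L=2n_1n_2S/r_0$. Its mean value is even. For $\theta\ne0$, $\bar u(\theta)$ is positive, zero or negative according as $n_1>n_2$, $n_1=n_2$ or $n_1<n_2$.*

*Proof.* For a unit vector $\omega$ and $|t|\le r_0$, convexity gives $(1-|t|/r_0)Q\subseteq Q\cap(Q+t\omega)$. So the uniform densities on $Q$ and $Q+t\omega$ are within $2S|t|/r_0$ in $L^1$. This bound is trivial for larger $|t|$. Shifting each $z_{ij}$ by $H_{ij}\omega$ shifts $M(\omega)$ by $H$, and summing over the entries gives the stated $L$.

The entries of $M(\theta)$ are i.i.d. and symmetric, so $\bar u$ is even. Since $\operatorname{val}(-A^\top)=-\operatorname{val}A$, exchanging $n_1$ and $n_2$ negates $\bar u$. In particular, $\bar u=0$ for square games.

Adding rows to a square game never lowers its value. It raises the value when all old entries are negative and all new ones are positive, which has positive probability. This gives the remaining signs. ∎

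For the lower bounds, put $\theta(w)=(e_1+we_2)/2$, which lies in $\mathcal B$ for $|w|\le1$. Write
$$M(\theta(w))=A+wB,\qquad\phi(w)=\operatorname{val}(A+wB).$$

**Lemma 5.** *In the uniform model there are $\epsilon,\kappa>0$ with the following properties.*

*(a) For $|w|\le1$ and $0<\delta\le1$, there is an event $\mathcal K(w,\delta)$ of probability at least $\kappa\delta$ on which*
$$\tfrac12\big[\phi(w+\delta)+\phi(w-\delta)\big]\le\phi(w)-\epsilon\delta/2.$$

*(b) There is an event $\mathcal E$ of probability at least $\kappa$ on which $B_{i2}-B_{i1}\ge2\epsilon$ for all $i$ and, for every $|w|\le1$, the optimal column strategy of $A+wB$ has $\nu_1,\nu_2\ge1/4$.*

*Proof.* Take $\epsilon=r_0/(50\sqrt S)$ and measure all entries in units of $\epsilon$. The pairs $(A_{ij},B_{ij})$ are independent, with a density bounded below on $[-25,25]^2$.

(a) Put $C=A+wB$. Let $\mathcal K(w,\delta)$ be the event that

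- $|C_{11}|\le1$ and $|C_{12}-C_{11}|\le\delta$;
- $C_{1j}\in[5,6]$ for $j\ge3$, and $C_{ij}\in[-6,-5]$ for $i\ge2$;
- $B_{11}\in[1,2]$, $B_{12}\in[-2,-1]$, and $|B_{ij}|\le1$ otherwise.

The map $(A,B)\mapsto(C,B)$ preserves volume, so this event has probability $\Omega(\delta)$ uniformly in $w$. For $|s|\le\delta$, the first row of $C+sB$ is dominant, and
$$\phi(w+s)=\min\{C_{11}+sB_{11},\,C_{12}+sB_{12}\}.$$
The average at $s=\pm\delta$ is at most $(C_{11}+C_{12})/2-\delta\le\phi(w)-\delta/2$.

(b) Let $A^0$ have upper left block $\left(\begin{smallmatrix}12&-12\\-12&12\end{smallmatrix}\right)$, entries $20$ in columns $j\ge3$, and entries $-20$ elsewhere. Let $\mathcal E$ be the event that $\|A-A^0\|_\infty\le1$, $\|B\|_\infty\le2$, and $B_{i1}\le-1$, $B_{i2}\ge1$ for all $i$.

On $\mathcal E$, the matrix $A+wB$ is within $3$ of $A^0$. Strict dominance removes the columns $j\ge3$ and then the rows $i\ge3$. In the remaining $2\times2$ game, each equalizing column probability is at least $18/60$. ∎

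#### 4.3.2 The Proof of Theorem 1

**Part (a).** By continuity and homogeneity, there are $\theta^\pm\in\mathcal B$, with midpoint $\theta^0$, such that
$$c:=\tfrac12[\bar u(\theta^+)+\bar u(\theta^-)]-\bar u(\theta^0)>0.$$
Let the opponent play optimally in $M^{(k)}(\theta^0)$. Against a blind learner, the actions have the same joint law with the ensembles under $\theta^+$ and $\theta^-$. The two expected payoffs thus average at most $\bar u(\theta^0)$ per round, so one of the two regrets is at least $cKT$. The upper bound $2KT$ is trivial.

**Two inequalities for (b) and (c).** The function $f=\bar u+\lambda|\cdot|$ is concave and positively homogeneous. By Lemma 3,
$$f(\theta^*)\le\langle\theta^*,\nabla f(\omega_k)\rangle=\mathbb E_k\langle\theta^*,g_k+\lambda\omega_k\rangle.\tag{4}$$
The expected payoff of a round is $\mathbb E\langle\theta^*,\bar z_t\rangle$. Summing the updates therefore gives
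$$S\mathcal R\le\mathbb E\langle\theta^*,x_{K+1}\rangle-\lambda N|\theta^*|.\tag{5}$$

Each increment $\Delta=g_k+\lambda\omega_k-\bar z_t$ has norm at most $2+\lambda\le3$. So $x$ stays within $3T$ of $x_k$ during episode $k$. Optimality of $\mu_t$ gives $\langle x,\bar z_t\rangle\ge u_k(x)$, whichever column is played. Hence
$$\langle x,\Delta\rangle\le D_k+\lambda|x|.\tag{6}$$

**Part (b).** With $\lambda=0$, inequality (6) gives
$$|x_{k+1}|^2\le|x_k|^2+2TD_k+4T.$$
Put $\rho=6T(\Gamma K)^{1/3}\ge 6T$ and $Y_k=\max\{|x_k|^2,\rho^2\}$. If $|x_k|\le\rho/2$, then $Y_{k+1}=Y_k$. Otherwise, Lemma 3 gives
$$\mathbb E_kY_{k+1}\le Y_k+36\Gamma T^3/\rho+4T.$$
Consequently
$$\mathbb E|x_{K+1}|^2\le\rho^2+\frac{36\Gamma KT^3}{\rho}+4KT=42T^2(\Gamma K)^{2/3}+4KT.$$
Take square roots and apply (5).

**Part (c).** Put $\rho_k=\lambda kT+6T$ and $Y_k=\max\{|x_k|,\rho_k\}$. If $|x_k|\le\rho_k-3T$, then $Y_{k+1}=Y_k+\lambda T$. Otherwise $|x|\ge\lambda kT$ throughout episode $k$, and (6) gives
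$$|x+\Delta|\le|x|+\frac{2\langle x,\Delta\rangle+|\Delta|^2}{2|x|}\le|x|+\lambda+\frac{D_k+9/2}{\lambda kT}.$$
Using Lemma 3 in the second case, we obtain in both cases
$$\mathbb E_kY_{k+1}\le Y_k+\lambda T+\frac{9\Gamma T}{\lambda^2k^2}+\frac9{2\lambda k}.$$
Since $Y_1\le7T$, summation gives
$$\mathbb EY_{K+1}-\lambda N\le7T+\frac{15\Gamma T}{\lambda^2}+\frac9{2\lambda}\ln(eK).$$
Now apply (5). ∎

**Remark 1.** In part (c), suppose $|\theta^*|=1$ and put $\hat\theta=x_{K+1}/Y_{K+1}$. Then $\langle\theta^*,\hat\theta\rangle\le1-|\theta^*-\hat\theta|^2/2$ and $Y_{K+1}\ge\lambda N$. So the bound of (c) also holds for
$$S\mathcal R+\tfrac12\lambda N\,\mathbb E|\hat\theta-\theta^*|^2.$$
Any opponent who holds the learner to the value thus reveals the weights, with mean squared error $O((T+\ln K)/KT)$.

#### 4.3.3 The Proof of Theorems 2 and 3

By Lemma 4, if $n_1>n_2$ then $\bar u(\theta)=\bar u(-\theta)>0=\bar u(0)$ for $\theta\neq0$, so $\bar u$ is not concave. If $n_1=n_2$, then $\bar u=0$. If $n_1<n_2$ and $Q=\mathcal B$, rotation invariance gives $\bar u=-\lambda|\cdot|$ for some $\lambda\in(0,1]$. Theorem 1 now gives Theorem 2(a) and the upper bounds in Theorem 2(b) and (c).

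For the lower bounds, we draw $\theta^*$ together with the opponent's auxiliary variables, independently of the ensembles. Conditional on $\theta^*$, this is an admissible randomized opponent. So it suffices to bound the average regret from below. Write $\phi_k$ for the function $\phi$ of episode $k$.

Steps 1 and 2 use a simple random walk $W_0=0,W_1,\dots$ on $\delta\mathbb Z$, absorbed at $\pm1$, where $1/\delta$ is an integer. Let $W\in\{\pm1\}$ be its limit and set $\theta^*=\theta(W)$. The opponent knows the walk and reads it one move at a time.

Suppose he has $n$ opportunities to read a move. Suppose also that, until absorption, he takes each with conditional probability at least $\beta$, without looking ahead. Let $\ell$ be the number of moves read, and let $p=\mathbb P(|W_\ell|=1)$. Then $\delta^2\mathbb E\ell=\mathbb EW_\ell^2\ge p$ and $\mathbb E\ell\ge n\beta(1-p)$. Hence
$$\mathbb E\ell\ge\tfrac12\min\{\delta^{-2},n\beta\}.\tag{7}$$

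**Step 1: $R_{\rm blind}=\Omega(TK^{1/3})$ for square games.** Take $\delta=1/\lceil K^{1/3}\rceil$. Let $w_{k-1}$ be the last position read before episode $k$. If $|w_{k-1}|<1$ and ensemble $k$ lies in $\mathcal K(w_{k-1},\delta)$, the opponent reads one more move. Otherwise he reads none. Call the resulting position $w_k$. Throughout the episode he plays optimally in $M^{(k)}(\theta(w_k))$.

Condition on all ensembles and on the random seeds used to choose actions. The number of moves read through episode $k$ is then a stopping time. Because the learner is blind, the actions through that episode depend only on those moves. By optional stopping, we may replace $W$ by $w_k$ in the expected payoff. Each round of episode $k$ therefore has expected payoff at most
$$\mathbb E\phi_k(w_k)\le\mathbb E\phi_k(w_{k-1})-\frac{\epsilon\delta}2\,\mathbb P(\text{a move is read in episode }k),$$
where we used Lemma 5(a).

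Both $w_{k-1}$ and $W$ are independent of ensemble $k$, and $\bar u=0$. Thus $\mathbb E\phi_k(w_{k-1})=\mathbb E\phi_k(W)=0$. By (7) with $n=K$ and $\beta=\kappa\delta$, the average regret is at least
$$\frac{\epsilon T}4\min\{\delta^{-1},\kappa\delta^2K\}=\Omega(TK^{1/3}).$$

**Step 2: $R_{\rm blind}=\Omega(\sqrt{KT})$ for square games.** Number the rounds $\tau=1,\dots,N$. We first give a one-round inequality that Step 3 will also use.

Let $\mathcal G_\tau$ be a $\sigma$-field containing the learner's observations, the current ensemble and $\mu_\tau$. Put $w_\tau=\mathbb E[W\mid\mathcal G_\tau]$. Suppose the opponent knows $w_\tau$ and a variable $\sigma_\tau\in\{-1,0,1\}$ with
$$\mathbb E[\sigma_\tau\mid\mathcal G_\tau]=0,\qquad\mathbb E[\sigma_\tau W\mid\mathcal G_\tau]\ge0.$$
Let $\chi_\tau$ indicate that the current ensemble lies in $\mathcal E$ and $|w_\tau|\le1$. The opponent plays
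$$\nu+\tfrac14\chi_\tau\sigma_\tau(e_1-e_2),$$
where $\nu$ is optimal in $A+w_\tau B$. This is a probability vector by Lemma 5(b). The conditional expected payoff is
$$\begin{aligned}
&\mu_\tau^\top(A+w_\tau B)\nu+\tfrac14\chi_\tau\,\mathbb E[\sigma_\tau W\mid\mathcal G_\tau]\;\mu_\tau^\top B(e_1-e_2)\\
&\qquad\le\phi_k(w_\tau)-\tfrac\epsilon2\chi_\tau\,\mathbb E[\sigma_\tau W\mid\mathcal G_\tau].
\end{aligned}\tag{8}$$

Now take $\delta=1/\lceil\sqrt N\rceil$ and read one move per round until absorption. Let $\mathcal G_\tau$ be generated by the blind learner's information and $W_0,\dots,W_{\tau-1}$. Put $\sigma_\tau=(W_\tau-W_{\tau-1})/\delta$. Then
$$w_\tau=W_{\tau-1},\qquad\mathbb E[\sigma_\tau W\mid\mathcal G_\tau]=\delta\,\mathbf 1\{|w_\tau|<1\}.$$
The walk is independent of the ensembles, so $\mathbb E\phi_k(w_\tau)=0$. By (8), and by (7) with $n=N$ and $\beta=1$, the average regret is at least $\epsilon\kappa\delta N/4=\Omega(\sqrt N)$. Steps 1 and 2 complete the proof of Theorem 2(b).

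**Step 3: $R_{\rm pay}=\Omega(\ln N)$ in cases (b) and (c).** The function $\psi(w)=\bar u(\theta(w))$ is either $0$ or $-\frac\lambda2\sqrt{1+w^2}$. In both cases $\psi''\ge-1/2$. For a large constant $\Lambda\ge35$, put
$$P=\Lambda+1,\qquad v_\tau=\frac1{P(\sqrt N+\tau)}.$$
This time draw $W\sim\mathcal N(0,v_1)$ and set $\theta^*=\theta(W)$. We deal with $|W|>1$ at the end.

In round $\tau$, the opponent uses fresh standard Gaussians $\zeta_\tau,\zeta'_\tau$ to generate two signals:
$$y_\tau=W+\Lambda^{-1/2}\zeta_\tau\ \text{ before moving},\qquad y'_\tau=\sqrt{1-B_{i_\tau j_\tau}^2}\;W+\zeta'_\tau\ \text{ afterwards}.$$
Let $\mathcal G_\tau$ be generated by the learner's information, including payoffs, and by the signals of earlier rounds. The opponent uses the strategy of (8) with $\sigma_\tau=\operatorname{sgn}(y_\tau-w_\tau)$.

Actions depend on $W$ only through signals and payoffs. The two signals and the payoff of a round have total precision
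$$\Lambda+(1-B_{i_\tau j_\tau}^2)+B_{i_\tau j_\tau}^2=P.$$
By Bayes' rule, the law of $W$ given $\mathcal G_\tau$ is $\mathcal N(w_\tau,v_\tau)$, and the opponent can compute $w_\tau$.

In particular, $W-w_\tau$ is independent of $\mathcal G_\tau$. Since $W$ is independent of the current ensemble,
$$e^{-v_1s^2/2}=\mathbb E[e^{\mathrm isw_\tau}\mid\text{current ensemble}]\;e^{-v_\tau s^2/2}\qquad(s\in\mathbb R).$$
So $w_\tau\sim\mathcal N(0,v_1-v_\tau)$ is also independent of that ensemble. It follows that $\mathbb E\phi_k(w_\tau)=\mathbb E\psi(w_\tau)$ and, by Chebyshev's inequality, $\mathbb E\chi_\tau\ge\kappa/2$.

The sign $\sigma_\tau$ is conditionally fair. Since $v_\tau\le1/\Lambda$,
$$\mathbb E[\sigma_\tau W\mid\mathcal G_\tau]=\sqrt{\frac2\pi}\,\frac{v_\tau}{\sqrt{v_\tau+1/\Lambda}}\ge v_\tau\sqrt{\Lambda/\pi}.$$
Taylor's inequality gives $\mathbb E\psi(W)\ge\mathbb E\psi(w_\tau)-v_\tau/4$. By (8), round $\tau$ has average regret at least
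$$\frac{v_\tau}4\big(\epsilon\kappa\sqrt{\Lambda/\pi}-1\big),$$
which is at least $v_\tau$ once $\Lambda$ is large enough. The total is at least $\sum_\tau v_\tau\ge(\ln N)/(2P)$.

The event $|W|>1$ contributes at most
$$N\,\mathbb E[(1+|W|)\mathbf 1_{|W|>1}]\le2N\,\mathbb EW^4\le6/P^2.$$
For $N\ge2$ and $P\ge36$, this is at most $(\ln N)/(4P)$. So some $\theta^*\in\mathcal B$ has regret at least $(\ln N)/(4P)$.

**Step 4: $R_{\rm blind}=\Omega(T)$ in case (c).** Let $\theta^*=\pm\theta(0)$ with equal probability, so that the true game is $\pm A$. With positive probability, in the first episode all entries of row 1 of $A$ are at least $\epsilon$ and all entries of row 2 are at most $-\epsilon$. Both $A$ and $-A$ then have value at least $\epsilon$.

On this event the opponent plays column 1 for the whole first episode, and a blind learner earns zero on average. In all other rounds he plays optimally in the true game, which gives nonnegative regret. This proves the bound. Together with Step 3, it completes Theorem 2(c).

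**Step 5: the upper bound in Theorem 3.** In both cases $\bar u$ is concave. By continuity and compactness,
$$\gamma:=\min_{|h|=1}\mathbb E\min_{ij}\langle h,z_{ij}\rangle^2>0.$$
Start from $\theta_1=0$. Throughout episode $k$, play optimally in $M^{(k)}(\theta_k)$, and compute $g_k$ as in Algorithm 1 with $\theta_k$ in place of $x_k$. Let $z$ and $r$ be the feature and payoff of the episode's first round. With step sizes as in [17], update
$$\theta_{k+1}=\operatorname{Proj}_{\mathcal B}\Big(\theta_k+\frac{q_k}{2\gamma k}\Big),\qquad q_k=g_k-\frac1T\sum_t\bar z_t+(r-\langle\theta_k,z\rangle)z.$$
Here $\mathbb E|q_k|^2\le17$ and $\langle\theta_k,g_k-\bar z_t\rangle\le0$.

Let $S\mathcal R_k$ be the regret of episode $k$, and put $a_k=\mathbb E|\theta^*-\theta_k|^2$. Inequality (4) with $\lambda=0$ gives the first inequality below, and nonexpansiveness of the projection gives the second:
$$\frac{S\mathcal R_k}T+\gamma a_k\le\mathbb E\langle\theta^*-\theta_k,q_k\rangle\le\gamma k(a_k-a_{k+1})+\frac{17}{4\gamma k}.$$
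The terms $(k-1)a_k-ka_{k+1}$ telescope, so $S\mathcal R\le\frac{17}{4\gamma}T\ln(eK)$. ∎

### 4.4 Computational Issue

`BlindMat` solves $T+1$ matrix games per episode, each by linear programming. It carries a single vector in $\mathbb R^S$ between episodes. With $\lambda=0$ it needs neither $K$, $L$ nor the law of the ensemble.

## 5. CASE STUDY

### 5.1 Set Up

The honeypot allocation experiment of [1] has $n_1=n_2=n$ and draws all expert entries independently from $[0,1]$. The change of features $z\mapsto(2z-\mathbf 1)/\sqrt S$ turns it into the uniform model on a cube, with $r_0=S^{-1/2}$. By Lemma 4 we may take $\Gamma=1+192n^5S^{3/2}$.

### 5.2 Results

By (5), the bound of Theorem 1(b) scales with $|\theta^*|$. In the original units, a defender running `BlindMat`$(0)$ has
$$S\mathcal R\le|\theta^*|\sqrt S\,\Big(\sqrt{KT}+\tfrac72T(\Gamma K)^{1/3}\Big)$$
for every $\theta^*\in\mathbb R^S$ and every attacker. The leading term as $K\to\infty$ has no logarithmic factor and does not depend on $n$. These are statements about rates. The constants are too large to say anything at the horizon $K=15$ used in [1].

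The guarantee depends on two features of the setting.

- **Adapting within episodes.** Suppose a blind defender holds one mixed strategy per episode, as `OFULinMat` does. The attacker can run Step 2 with one move per episode and repeat his mixed strategy $T$ times. This forces regret $\Omega(T\sqrt K)$.
- **The number of actions.** If the defender has $n+1$ allocations against $n$ attacks, Theorem 2(a) shows that her regret is linear. She can still secure the value of an $n\times n$ subgame, but she needs payoffs to obtain the full benefit of the extra action.

## 6. CONCLUSIONS AND FUTURE WORKS

### 6.1 Conclusions

With smooth random expert ensembles, the opponent's actions can replace payoff feedback exactly when the mean value is concave. The regret is then $O(\sqrt{KT}+TK^{1/3})$, and both terms are necessary in square uniform games. When the learner has fewer actions and the features are uniform on a ball, the minimax regret falls to $\Theta(T+\ln K)$.

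### 6.2 Future Works

For $n_1<n_2$ we have not determined whether $\bar u$ is concave for every symmetric convex body, or even for the cube. The optimal dependence on $S$, $n_1$ and $n_2$ is open, as is the dependence of $R_{\rm pay}$ on $T$. Our guarantees average over the ensembles, and sharp high-probability bounds would need a separate analysis.
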